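# Benign Overfitting of Rooted Subtree Features at the Edge of Finite Capacity

Claude

*Autonomous unpublished manuscript*

**Abstract.** Linear classifiers over substructure features can fit every training label and still predict well. We prove that such classifiers can be asymptotically optimal. Let the instances be labelings of the infinite $b$-ary tree, $b\ge2$, over a finite alphabet, and give every labeled subtree at the root with $i$ vertices the weight $\theta^i$. The capacity of this feature set is finite exactly for $\theta\le\theta_c=(b-1)^{b-1}/b^b$. At $\theta=\theta_c$, the minimum norm interpolant and the hard margin support vector machine converge to the Bayes error whenever the probability of a subtree decays exponentially with its size, at any rate. The kernel is fixed, and no independence, smoothness or noise condition is needed. Below $\theta_c$, the interpolant misses the Bayes error already on uniformly random instances with suitable label noise. Above $\theta_c$, the real-valued predictions collapse to zero once enough levels are included. For other partial orders with exponential decay, at most exponential growth and polynomial weight tails, we prove consistency outside a sparse set of sample sizes.

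**Key words:** capacity control, partially ordered features, benign overfitting, tree kernels

## 1 Introduction

This paper deals with linear classifiers that reproduce all of their training labels, when the features are substructure tests ordered by inclusion. Rückert [17] studied such feature sets for molecular graphs. He bounded their capacity by a series over the levels of the order. For strings and trees the series converges if feature probabilities decay at a sufficiently fast exponential rate. He also observed that a support vector machine (SVM) reaches 100% training accuracy as features are added, while its predictive accuracy stays near 82%. He concluded that underfitting is a greater danger than overfitting.

A small capacity cannot account for this observation, because it would force training and test accuracy to be close. The question we address is whether ordered features allow a classifier to fit noisy labels exactly without losing any accuracy in the limit. This behavior is now called benign overfitting.

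Our main result shows that rooted subtree features do so at the radius of convergence of their capacity series. The number of trees with $i$ vertices carries a factor $i^{-3/2}$ [14, 15], which the estimate in [17] discards. Because of this factor the capacity is still finite at the critical weight. We prove that interpolation is then consistent for every distribution with exponential decay, however slow the rate. Smaller weights lead to overfitting and larger ones to underfitting. For prefixes of strings the critical series diverges, so branching is essential.

The closest earlier work is the following. For sub-Gaussian vectors with independent principal components, Bartlett et al. [2] found that a fixed spectrum $i^{-a}\log^{-\beta}i$ is benign only if $a=1$ and $\beta>1$. Mallinar et al. [12] predicted the same for kernels. Rigorous extensions to structured features [3, 8, 13] take the spectrum as given and impose conditions on the eigenfunctions. Interpolation with Laplace and Sobolev kernels is inconsistent in fixed dimension [4, 16], and Haas et al. [7] restore consistency by letting the kernel change with the sample size. The Hilbert kernel estimate [6] interpolates consistently without tuning, but it is a local average and does not minimize a norm.

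In our setting the distribution may have arbitrary dependencies, and neither the spectrum nor the eigenfunctions are known. The main step, Theorem 5, derives the required spectral property from the partial order itself.

## 2 Background

Let $\mathcal F$ be a countable set of Boolean features on an instance space $\mathcal X$, ordered by the substructure relation and containing the constant feature $f_0=1$. The level $\lambda(f)$ is the size of the substructure tested by $f$, and $d_i$ is the number of features of level $i$. Given weights $\mu_f>0$, we represent an instance by
$$\Phi(x)=\big(\sqrt{\mu_f}\,f(x)\big)_{f\in\mathcal F}\in\ell^2 .$$
The sample $(x_1,y_1),\dots,(x_n,y_n)$ and the test pair $(X,Y)$ are i.i.d., with labels in $\{-1,1\}$. We write $\eta(x)=\mathbf E[Y\mid X=x]$, and $X'$ for an independent copy of $X$. The *capacity* is $\mathbf E\|\Phi(X)\|^2=\sum_f\mu_f\Pr[f(X)=1]$. The distribution has *exponential decay* if, for some $c<\infty$ and $0<\alpha<1$,
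$$\Pr[f(X)=1]\le c\,\alpha^{\lambda(f)}\qquad\text{for all }f\in\mathcal F.\tag{1}$$
With unit weights, these are the quantity and the kind of hypothesis used in the proof of Theorem 3 in [17].

We consider two learners, each predicting $\hat f(x)=\langle\hat w,\Phi(x)\rangle$. The *interpolant* minimizes $\|w\|$ subject to $\langle w,\Phi(x_i)\rangle=y_i$ for all $i$. The *SVM* with parameter $C\in(0,\infty]$ minimizes
$$\tfrac12\|w\|^2+C\sum_i\big(1-y_i\langle w,\Phi(x_i)\rangle\big)_+ ,$$
where $C=\infty$ gives the hard margin SVM. If the constraints are infeasible we set $\hat w=0$. Let $[t]$ denote $t$ clipped to $[-1,1]$. A learner is *consistent* if
$$\mathbf E\big([\hat f(X)]-\eta(X)\big)^2\to0\qquad(n\to\infty).$$
The expected error of $\operatorname{sgn}\hat f$ exceeds the Bayes error by at most $\mathbf E|[\hat f(X)]-\eta(X)|$. A consistent learner therefore converges to the Bayes error.

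Let $\sigma_1\ge\sigma_2\ge\dots$ be the eigenvalues of $\Sigma=\mathbf E\,\Phi(X)\Phi(X)^T$, and put $t(m)=\sum_{i>m}\sigma_i$. The integral operator on $L^2(P_X)$ with kernel $\langle\Phi(x),\Phi(x')\rangle$ has the same nonzero eigenvalues. Deleting features does not increase any $\sigma_i$. Also, $t(m)$ is at most the capacity that remains after deleting any $m$ features.

## 3 Interpolation with Ordered Feature Sets

We first give a criterion for consistency and apply it to general partial orders. We then turn to subtree features and the main theorem.

### 3.1 A Distribution-Dependent Criterion

In the following theorem the distribution and the feature map may depend on $n$.

**Theorem 1.** *Assume finite capacity. Suppose that there are numbers $R=R_n>0$ with the following properties.*

*(A) For some $m=o(n)$, we have $\sigma_{m+1}=o(R/n)$ and $t(m)=O(R)$.*

*(B) For some orthogonal projection $Q$, we have $\|Q\Phi(X)\|^2\ge R$ almost surely and $\mathbf E|\langle Q\Phi(X),Q\Phi(X')\rangle|=o(R/n^2)$.*

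*(C) For some vector $u$ with $\|u\|^2=o(n/R)$, we have $\mathbf E(\langle u,\Phi(X)\rangle-\eta(X))^2\to0$.*

*Then the sample can be interpolated with probability tending to one. The interpolant and every SVM with $C\ge2/R$ are consistent.*

The proof is in the Appendix. Condition (B) says that every instance has features that it hardly shares with other instances. These can absorb the noise in its label. Condition (A) keeps the absorbed noise away from test instances, and (C) excludes underfitting.

### 3.2 Consistency for Various Partial Orders

We begin with unweighted tests for the occurrence of a substructure anywhere in a finite instance, as in [17]. The instances grow with $n$.

**Theorem 2.** *Let all weights be one. Fix $c\ge1$ and $0<\alpha<1$, put $K=(c+3)/\log(1/\alpha)$, and assume $\Pr[f(X)=1]\le n^c\alpha^{\lambda(f)}$. Suppose that, with probability $1-o(1/n)$, an instance has between $N$ and $cN$ features, of which $o(N)$ have level below $K\log n$. If (C) holds with $R=N$, then the interpolant and the SVM with any fixed $C\in(0,\infty]$ are consistent.*

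*Proof.* Condition $X$ on the stated event. This changes the joint law of the sample and the test pair by $o(1)$, and at most doubles expectations of nonnegative functions. Since $f_0$ has level zero, $N\to\infty$.

Let $Q$ select the levels from $K\log n$ on. Each of these features has probability at most $2n^{-3}$, so (B) holds with $R=N/2$. Their kernel has row integrals at most $2cNn^{-3}$, which bounds the norm of its integral operator. The remaining features have capacity $o(N)$. Hence $\sigma_{m+1}\le o(N)/m+2cNn^{-3}$, and (A) holds if $m/n$ tends to zero slowly enough. ∎

For example, take all substring features on strings of length $L$, where $L\le n$ and $L/\log n\to\infty$. Suppose that each letter has conditional probability at most $\alpha$ given its predecessors. Except with probability $L^2\alpha^{L/2}$, all substrings of length at least $L/2$ are distinct, so $N$ is of order $L^2$. The SVM with $C=1$ is therefore consistent whenever $\eta$ is approximated by weight vectors with $\|u\|^2L^2=o(n)$.

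From now on the distribution is fixed and the instances are infinite.

**Theorem 3.** *Assume exponential decay and $d_i\le c^{i+1}$. Suppose that for some $\gamma>0$ and all $x\in\mathcal X$, $k\ge1$,*
$$c^{-1}k^{-\gamma}\le\sum_{\lambda(f)\ge k}\mu_ff(x)\le c\,k^{-\gamma}.$$
*Let $\eta$ lie in the closed span of $\mathcal F$ in $L^2(P_X)$. Then the interpolant and the hard margin SVM are consistent as $n\to\infty$ outside an exceptional set. This set meets only $O(\sqrt I)$ of the first $I$ intervals $[2^i,2^{i+1})$.*

*Proof.* Let $Q$ select the levels from $k=\lceil3\log n/\log(1/\alpha)\rceil$ on, and put $R=k^{-\gamma}/c$. Then
$$\mathbf E\langle Q\Phi(X),Q\Phi(X')\rangle=\sum_{\lambda(f)\ge k}\mu_f\Pr[f(X)=1]^2=O(R/n^3),\tag{2}$$
which gives (B). Since $n/R\to\infty$, a slowly improving sequence of finitely supported approximations to $\eta$ gives (C).

For a small constant $c'>0$ there are at most $m$ features of level below $c'\log m$. Thus $t(m)=O((\log m)^{-\gamma})$, and
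$$\sum_{j\ge J}2^j\sigma_{2^{j+1}}\le t(2^J)=O(J^{-\gamma}).$$
Call $j$ bad if $2^j\sigma_{2^{j+1}}>j^{-\gamma-1/2}$. Only $O(\sqrt J)$ indices in $[J,2J)$ are bad. For $n\in[2^i,2^{i+1})$, take $j=i-\lceil\frac14\log_2i\rceil$ and $m=2^{j+1}\asymp n/i^{1/4}$. If $j$ is not bad, then $n\sigma_m=O(i^{-\gamma-1/4})=o(R)$, so (A) holds. Each $j$ arises from at most two values of $i$. ∎

This covers labelings, over a finite alphabet, of any infinite connected rooted graph of bounded degree. The features are the labeled connected vertex sets containing the root, and the vertex sets of size $i\ge1$ share the weight $i^{-2}$ equally.

Here the weights are designed for the purpose, and some sample sizes are left out. On trees, the usual geometric weights suffice and no sample size is exceptional.

### 3.3 Subtree Features at the Critical Weight

Let $\mathbb T$ be the infinite rooted tree in which every vertex has $b$ distinguishable children. An instance $x$ assigns one of $l\ge2$ labels to each vertex. A *shape* $S$ is a finite, possibly empty, vertex set closed under taking parents. A feature consists of a shape $S$ and a labeling of it, and tests whether the restriction $x_S$ equals this labeling. Its level is $|S|$ and its weight is $\theta^{|S|}$. The resulting kernel
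$$\langle\Phi(x),\Phi(x')\rangle=\sum_S\theta^{|S|}\,\mathbf 1[x_S=x'_S]$$
is a rooted version of the convolution tree kernels of Collins and Duffy [5].

For $b\ge2$, the number of shapes with $i\ge1$ vertices is
$$T_i=\frac1{(b-1)i+1}\binom{bi}{i}\asymp i^{-3/2}\theta_c^{-i},\qquad\theta_c=\frac{(b-1)^{b-1}}{b^b}.\tag{3}$$
The capacity $\sum_iT_i\theta^i$ is thus finite exactly for $\theta\le\theta_c$. For $b=1$ the features are the prefixes of a string. We then put $\theta_c=1$, and the capacity is finite only for $\theta<\theta_c$.

**Theorem 4 (main theorem).** *Let $b\ge2$ and $\theta=\theta_c$, and let $(X,Y)$ have any distribution with exponential decay. Then the interpolant and the hard margin SVM classify the whole sample correctly with probability tending to one, and both are consistent. The same holds if only the levels up to $k_n$ are used, for any $k_n\ge6\log n/\log(1/\alpha)$.*

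The hypothesis holds, for instance, for Markov chains on $\mathbb T$ with transition probabilities at most $\alpha$, for mixtures of such chains, and for all distributions with a bounded density relative to such a mixture. The conditional law of $Y$ is arbitrary. The last sentence of the theorem shows that, beyond a logarithmic level, adding further levels never destroys consistency.

The theorem rests on the following estimate, proved in the Appendix.

**Theorem 5.** *For $b\ge2$, $\theta=\theta_c$ and every distribution with exponential decay,*
$$\sigma_m=o\!\left(\frac1{m\sqrt{\log m}}\right).$$

Counting features gives this only with $O$ in place of $o$, which is not enough for (A). The improvement comes from two facts. Grafting a branch onto a large critical shape barely changes its distribution. On the other hand, a subspace that approximates the grafted features yields a much smaller subspace that approximates the original ones. Together they show that halving the dimension costs almost nothing.

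*Proof of Theorem 4.* Let $K=3/\log(1/\alpha)$, and let $Q$ select the levels between $K\log n$ and $2K\log n$. By (3), $R=\|Q\Phi(x)\|^2\asymp(\log n)^{-1/2}$, and this value does not depend on $x$. Condition (B) follows as in (2). The features span all functions of finitely many labels. These are dense in $L^2(P_X)$, so (C) follows as before.

Counting features gives $t(m)=O((\log m)^{-1/2})$. By Theorem 5, $\delta_n=\sup_{m\ge\sqrt n}m\sigma_m\sqrt{\log m}$ tends to zero. For $m=\lceil\max(n\sqrt{\delta_n},\sqrt n)\rceil=o(n)$ we get $n\sigma_m=O(\sqrt{\delta_n}\,R)$, which proves (A). A cutoff at $k_n$ only decreases the eigenvalues, so Theorem 1 applies in both cases. ∎

## 4 Overfitting and Underfitting

For the interpolant, no other value of $\theta$ can replace $\theta_c$ in Theorem 4.

**Theorem 6.** *Consider the features of Section 3.3.*

*(a) Let $b\ge1$ and $0<\theta<\theta_c$. Let $X$ have a bounded density with respect to independent uniform vertex labels. There is $\eta_0\in(0,\frac12]$ such that, if $Y$ is independent of $X$ with mean $\eta_0$, the expected error of the interpolant on all features exceeds the Bayes error by at least a positive constant for all large $n$.*

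*(b) Let $b\ge2$ and $\theta>\theta_c$, and assume exponential decay. There is $K'$ such that, for all finite cutoffs $k_n\ge K'\log n$, the interpolant and every SVM satisfy $\hat f(X)\to0$ in probability. They are therefore inconsistent unless $\eta=0$ almost surely.*

The proof is in the Appendix. Part (a) runs against the usual reading of capacity bounds, since it is the smaller capacity that lets noise damage the predictions. Part (b) includes the unweighted case $\theta=1$ and agrees with the diagnosis of underfitting in [17]. It concerns the values of $\hat f$ and makes no claim about their signs.

## 5 Conclusion

Under exponential decay, rooted subtree features with the critical weight make exact fitting harmless in the limit. The critical weight depends only on the arity of the tree, so it need not be estimated from data.

Several questions remain. We give no rate of convergence. The main theorem assumes a fixed regular tree and features anchored at its root, and it would be useful to extend it to unordered trees of varying shape. Theorem 6(a) is proved for the interpolant only. Finally, the experiments in [17] discard features that coincide on the training set. This makes the feature map depend on the sample, and Theorem 2 does not cover that step.

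## 6 Appendix

### 6.1 Proof of Theorem 1

We compare an upper and a lower bound on the norm of the solution, as Koehler et al. [9] do for Gaussian data. The weighted squared hinge loss that emerges was identified by Shamir [19]. Step 2 is in the spirit of [18].

Rescale so that $R=1$, and hence $C\ge2$. Let $V$ be spanned by the top $m$ eigenvectors of $\Sigma$, and let $P_V$ be the orthogonal projection onto it. Put
$$\psi=(I-P_V)\Phi,\qquad\rho=\|\psi\|^2,\qquad\bar\rho=\max(\rho,1),\qquad s=\sigma_{m+1}=o(1/n).$$
A subscript $i$ denotes evaluation at $x_i$. By (A),
$$\mathbf E\rho=O(1),\qquad\mathbf E\langle v,\psi(X)\rangle^2\le s\|v\|^2,\qquad\mathbf E\langle\psi(X),\psi(X')\rangle^2=o(1/n).\tag{4}$$

*Step 1: consequences of (B).* The Gram matrix $G$ of the $\Phi_i$ dominates that of the $Q\Phi_i$. The latter has diagonal entries at least one, and the absolute values of its other entries have expected sum $o(1)$. So the event $\Omega=\{G\succeq I/2\}$ has probability $1-o(1)$. On $\Omega$, every $e\in\mathbb R^n$ is interpolated by a vector of squared norm at most $2\|e\|^2$.

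Let $z=Q\Phi/\|Q\Phi\|$. Then $\mathbf E\langle z(X),z(X')\rangle^2=o(n^{-2})$, so $\mathbf E\,zz^T$ has norm $o(1/n)$. Since $\rho\ge\operatorname{dist}(Q\Phi,QV)^2\ge1-\|P_{QV}z\|^2$, we obtain
$$\mathbf E(\bar\rho-\rho)\le\mathbf E\|P_{QV}z\|^2\le m\cdot o(1/n)=o(1).\tag{5}$$

*Step 2: off-diagonal terms.* We claim that
$$\Xi=\sup_{a\in[-2,2]^n}\Big|\sum_{i\ne j}a_ia_j\langle\psi_i,\psi_j\rangle\Big|\qquad\text{satisfies}\qquad\mathbf E\,\Xi=o(n).$$
Let $\epsilon_j$ be independent random signs. For a bounded set $B\subset\ell^2$ and an index set $J$, symmetrization and contraction [10] give
$$\mathbf E\sup_{v\in B}\sum_{j\in J}|\langle v,\psi_j\rangle|\le n\sqrt s\,\sup_{v\in B}\|v\|+2\,\mathbf E\sup_{v\in B}\Big\langle v,\sum_{j\in J}\epsilon_j\psi_j\Big\rangle.\tag{6}$$
Taking the unit ball for $B$ shows that $\mathbf E\sup_{|a_i|\le1}\|\sum_ia_i\psi_i\|=O(\sqrt n)$.

Now condition on the instances outside $J$, and apply (6) to $B=\{\sum_{i\notin J}a_i\psi_i:|a_i|\le1\}$. After averaging, the first term is $n\sqrt s\cdot O(\sqrt n)=o(n)$. The second is
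$$2\sum_{i\notin J}\mathbf E\Big|\Big\langle\psi_i,\sum_{j\in J}\epsilon_j\psi_j\Big\rangle\Big|\le2n\sqrt{n\cdot o(1/n)}=o(n).$$
A sum over all $i\ne j$ is four times the average, over a uniformly random set $J$, of the sum over $i\notin J$, $j\in J$. This proves the claim.

*Step 3: upper bound.* Let $L^*=\mathbf E[(Y-\eta(X))^2/\bar\rho(X)]\le1$. Put $a_i=(y_i-\eta_i)/\bar\rho_i$ and $v=\sum_ia_i\psi_i$. Given the instances, the $a_i$ are independent, centered and bounded by two. Hence $\mathbf E\|v\|^2\le nL^*$. The residuals of $u+v$ are
$$e_i=y_i-\langle u+v,\Phi_i\rangle=\big(\eta_i-\langle u,\Phi_i\rangle\big)+a_i(\bar\rho_i-\rho_i)-\sum_{j\ne i}a_j\langle\psi_j,\psi_i\rangle.$$
The three terms have second moments $o(1)$, by (C), (5) and (4) respectively. On $\Omega$ there is therefore an exact interpolant of norm at most $\|u\|+\|v\|+\sqrt2\|e\|$, where $\mathbf E\|e\|^2=o(n)$.

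Let $\xi_i=(1-y_i\hat f(x_i))_+$. For either learner, optimality and Minkowski's inequality give
$$\mathbf E\Big[\mathbf 1_\Omega\Big(\|\hat w\|^2+4\sum_i\xi_i\Big)\Big]\le n(L^*+o(1)).\tag{7}$$

*Step 4: lower bound.* Write $\hat f=g+\langle\hat w,\psi\rangle$ with $g=\langle P_V\hat w,\Phi\rangle$. Put
$$a'_i=\frac{y_i-[g_i]}{\bar\rho_i},\qquad\ell_i=\frac{(y_i-[g_i])^2}{\bar\rho_i}.$$
Then $a'_i=y_i|a'_i|$ and $|a'_i|\le2$, so
$$a'_i\langle\hat w,\psi_i\rangle\ge|a'_i|(1-y_ig_i-\xi_i)\ge\ell_i-2\xi_i.$$
For the last inequality, note that $a'_i=\ell_i=0$ if $y_ig_i\ge1$, and that $y_ig_i\le y_i[g_i]$ otherwise. With $v'=\sum_ia'_i\psi_i$ we have $\|v'\|^2\le\sum_i\ell_i+\Xi$. Consequently
$$\|\hat w\|^2\ge2\langle\hat w,v'\rangle-\|v'\|^2\ge\sum_i\ell_i-4\sum_i\xi_i-\Xi.$$
Together with (7), this yields $\mathbf E[\mathbf 1_\Omega\frac1n\sum_i\ell_i]\le L^*+o(1)$.

*Step 5: conclusion.* The function $g$ lies in a fixed space of dimension at most $m$. The loss $(1-[yg(x)])^2/\bar\rho(x)$ takes values in $[0,4]$. It is a monotone function of $yg(x)$ times a fixed function, so these losses form a VC-subgraph class of dimension $O(m)$. The expected uniform deviation between empirical and true means over such a class is $O(\sqrt{m/n})=o(1)$ [20, Sections 2.6 and 2.14].

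The true mean of the loss is $L^*+\mathbf E_X[([g]-\eta)^2/\bar\rho]$. Hence $\mathbf E[\mathbf 1_\Omega([g]-\eta)^2/\bar\rho]=o(1)$. Since $\mathbf E\bar\rho=O(1)$, the Cauchy–Schwarz inequality gives $\mathbf E[\mathbf 1_\Omega|[g]-\eta|]=o(1)$. Finally, (4) and (7) give $\mathbf E[\mathbf 1_\Omega(\hat f(X)-g(X))^2]=O(sn)=o(1)$. Clipping is bounded and 1-Lipschitz, so consistency follows. ∎

### 6.2 Proof of Theorem 5

Open each vertex of $\mathbb T$ independently with probability $p$. The *cluster at $v$* is the set of vertices reached from $v$ by downward paths of open vertices. It is empty if $v$ is closed. The cluster $S$ at the root equals a given shape of size $i$ with probability
$$p^i(1-p)^{(b-1)i+1}=(1-p)\theta^i,\qquad\theta=p(1-p)^{b-1}.\tag{8}$$
The weight $\theta_c$ corresponds to $p=1/b$, where $S$ is finite almost surely. After rescaling by a constant, the kernel is $\Pr_S[x_S=x'_S]$ and $\|\Phi(x)\|=1$. By (3), $\Pr[|S|>k]\asymp k^{-1/2}$.

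We work in $L^2(P_X)$. For an operator $A$, let $A[S]=\sum_f\langle f,Af\rangle$, where the sum runs over the features of shape $S$. Note that $I[S]=1$. For a subspace $V$, put $r_V(S)=1-P_V[S]\in[0,1]$. The variational characterization of eigenvalues gives
$$t(m)=\min_{\dim V\le m}\mathbf E\,r_V(S).$$

Let $m$ be large. We may assume $\sigma_m\ge m^{-2}$, since otherwise there is nothing to prove for this $m$. Let $V$ be spanned by the top $m$ eigenfunctions $e_i$. The kernel of $P_V$ is $\Pi(x,x')=\sum_{i\le m}e_i(x)e_i(x')$. Since $\sum_i\sigma_ie_i(x)^2\le1$,
$$|\Pi|\le m^2,\qquad\mathbf E\,\Pi(X,X')^2=m.\tag{9}$$

Choose $k=\lfloor c'\log m\rfloor$, with $c'>0$ so small that at most $m/4$ features have level at most $k$. Put
$$D=\lceil(\log m)^{1/4}\rceil,\quad j=\lceil D^{3/2}\rceil,\quad H=\Pr[|S|>k]\asymp D^{-2},\quad q=\Pr[|S|>j]\asymp D^{-3/4}.$$
Call a cluster *big* if it has more than $j$ vertices. We will show that
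$$t(\lfloor m/2\rfloor)\le t(m)+o(H).\tag{10}$$
This proves the theorem, because $m\sigma_m/2\le t(\lfloor m/2\rfloor)-t(m)$.

*Step 1: clusters leave small sets.* Let $U$ be a subtree rooted at $v$ with at most $s$ vertices. Put $\chi=\log_2s+3$ and $\zeta=1/(4\chi^2)$. We show that the cluster $\tau$ at $v$ satisfies
$$\mathbf E\,e^{\zeta|\tau\cap U|}\le2.\tag{11}$$
This is a tree version of an estimate of Aizenman and Newman [1].

For $u\in U$, condition on $u$ being open, and let $Z_u$ be the number of vertices of $U$ in the cluster at $u$. Put $a_u=\mathbf EZ_u$ and $g_u=\log\mathbf Ee^{\zeta Z_u}$. With $w$ running over the children of $u$ in $U$,
$$a_u=1+p\sum_wa_w,\qquad a_u\le\sum_{d\ge0}\min(1,sb^{-d})\le\chi.$$
We prove $g_u\le2\zeta a_u$ by induction from the leaves. The induction hypothesis gives $0\le g_w\le1$ and $g_w^2\le4\zeta^2\chi^2=\zeta$. Using $pb=1$,
$$g_u=\zeta+\sum_w\log\big(1+p(e^{g_w}-1)\big)\le\zeta+p\sum_w(g_w+g_w^2)\le2\zeta+p\sum_wg_w\le2\zeta a_u.$$
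Thus $g_v\le1/(2\chi)\le\log2$, which implies (11).

*Step 2: two instances rarely agree on a big cluster.* For a vertex $v$ of depth at most $D$, now let $\tau$ be a cluster at $v$ conditioned to be big. Define $\kappa_v(x,x')=\Pr_\tau[x_\tau=x'_\tau]$. We claim that
$$\Pr[\kappa_v(X,X')>b^{-D}]\le m^{-4}.\tag{12}$$

Let $r=4\lceil\log m\rceil$ and $s=rj/4$. Take independent copies $\tau_1,\dots,\tau_r$ of $\tau$, and let $U_i$ be the union of the first $i$. Call step $i$ *slow* if $|U_{i-1}|\le s$ and $|\tau_i\cap U_{i-1}|\ge j/2$. Here $\chi=O(\log D)$. By (11), the conditional probability of a slow step is at most
$$2q^{-1}e^{-j/(8\chi^2)}\le\delta:=e^{-D^{4/3}}.$$
If $|U_r|\le s$, every step that is not slow adds more than $j/2$ vertices, so at least $r/2$ steps are slow. Hence $\Pr[|U_r|\le s]\le2^r\delta^{r/2}$.

The event that $X$ has prescribed labels on $U_r$ is a union of at most $l^D$ feature events of level at least $|U_r|$, one for each labeling of the ancestors of $v$. By (1), for large $m$,
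$$\mathbf E\,\kappa_v(X,X')^r=\Pr[X_{U_r}=X'_{U_r}]\le2^r\delta^{r/2}+c\,l^D\alpha^{rj/4}\le(b^{-D}/e)^r.$$
Markov's inequality gives (12).

*Step 3: a smaller subspace.* Let $A_v$ be the integral operator with kernel $\kappa_v\Pi$. If $M_\omega$ denotes multiplication by $\mathbf 1[x_\tau=\omega]$, then
$$A_v=\mathbf E_\tau\sum_\omega M_\omega P_VM_\omega.$$
In particular $0\preceq A_v\preceq I$. If $v\notin S$ and the parent of $v$ lies in $S$, then
$$A_v[S]=\mathbf E_\tau P_V[S\cup\tau].$$
By (9) and (12), the squared Hilbert–Schmidt norm of $A_v$ is at most $b^{-2D}m+1\le2b^{-2D}m$. So $A_v$ has at most $2D^2b^{-2D}m$ eigenvalues above $1/D$.

Let $W$ be spanned by the corresponding eigenfunctions, for all $v$ of depth at most $D$, together with the features of level at most $k$. There are fewer than $2b^D$ such vertices, so
$$\dim W\le4D^2b^{-D}m+m/4\le m/2.$$
We have $r_W(S)=0$ for $|S|\le k$, and $A_v\preceq P_W+I/D$. For $S$ and $v$ as above, it follows that
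$$r_W(S)\le\mathbf E_\tau\,r_V(S\cup\tau)+1/D.\tag{13}$$

*Step 4: grafting nearly preserves the law of a large shape.* We use a spine decomposition in the manner of [11]. For a vertex $u$ of depth $D$, let $E_u$ be the event that its $D$ proper ancestors are open and its cluster has more than $k$ vertices. Then $\Pr[E_u]=p^DH$.

The proper ancestors of $u$ have $(b-1)D$ children off the path to $u$. Given $E_u$, the clusters at these *side vertices* are independent and unconditioned. If one of them is empty, choose an empty one uniformly at random, replace it by an independent big cluster, and call the resulting shape $S^+$. The probability that none is empty is $p^{(b-1)D}=o(1)$.

Let $B$ and $Z$ count the big and the empty side clusters of a shape. Relative to the law of $S$ given $E_u$, the subprobability law of $S^+$ has density
$$\frac{B\,(1-p)}{q\,(Z+1)}.$$
Indeed, any of the $B$ big clusters may be the grafted one, and the preceding shape then had $Z+1$ empty clusters. The variables $B$ and $Z$ are binomial with means $(b-1)Dq$ and $(b-1)D(1-p)$, both tending to infinity. So the density tends to one in probability. Its mean is at most one, so it also tends to one in $L^1$. With (13), we obtain, uniformly in $u$,
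$$\mathbf E[r_W(S)\mid E_u]\le\mathbf E[r_V(S)\mid E_u]+o(1).$$

Let $N=\sum_u\mathbf 1_{E_u}$. Because $pb=1$, we have $\mathbf EN=H$. Multiplying by $\Pr[E_u]$ and summing over $u$ gives
$$\mathbf E[N\,r_W(S)]\le\mathbf E[N\,r_V(S)]+o(H).\tag{14}$$

At most $b^{2D-i}$ ordered pairs $u\ne u'$ have their last common ancestor at depth $i$. For each such pair, $\Pr[E_u\cap E_{u'}]=p^{2D-i-1}H^2$. Therefore $\mathbf EN(N-1)\le bDH^2=o(H)$. Now $N\ge1$ implies $|S|>k$, and $N$ has the same mean as $\mathbf 1[|S|>k]$. Hence
$$\mathbf E\big|N-\mathbf 1[|S|>k]\big|=2\,\mathbf E(N-1)_+=o(H).$$
We may thus replace $N$ by this indicator in (14). Since $r_W(S)=0$ for $|S|\le k$, we get $\mathbf E\,r_W(S)\le\mathbf E\,r_V(S)+o(H)=t(m)+o(H)$. This proves (10). ∎

### 6.3 Proof of Theorem 6

*Part (a).* By (8), we may take the kernel to be $\Pr_S[x_S=x'_S]$ with $p<1/b$. Identify the vertex labels with $\mathbb Z_l$. The *size* of a character $\chi$ of $\mathbb Z_l^{\mathbb T}$ is the size of the smallest shape containing its support. Expanding each $\mathbf 1[x_S=x'_S]$ in characters gives
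$$\langle\Phi(x),\Phi(x')\rangle=\sum_\chi s_\chi\,\chi(x)\overline{\chi(x')}.$$
For a character of size $i$ the coefficient is $s_\chi=(p/l)^iz^{(b-1)i+1}$, where $z=\mathbf E\,l^{-|S|}$.

Let $N_i$ be the number of characters of size $i$, and $M_i$ the sum of their coefficients. For $b=1$ and $i\ge1$ we have $N_i=(l-1)l^{i-1}$. For $b\ge2$, the series $N(\xi)=\sum_{i\ge1}N_i\xi^i$ satisfies $N=\xi\,(l(1+N)^b-1)$. The asymptotics of simply generated trees [14] then give $N_i\sim c_1i^{-3/2}\beta^i$, where $\beta\ge l$.

In both cases $N_{i+1}/N_i$ has a finite limit above one, so $M_{i+1}/M_i$ also converges. Its limit is below one, because $M_i\le\Pr[|S|\ge i]$ decays exponentially.

Let $k$ be maximal with $N_0+\dots+N_k\le n/20$, and put $t=\sum_{i>k}M_i=O(M_k)$. Choose a constant $L$ such that $M_{k-L}\ge160t$ for all large $n$. Then $m:=N_{k-L}\ge c_2n$ for a constant $c_2>0$.

The instances are distinct almost surely. Some shape separates them, so their Gram matrix is invertible. The prediction is $\hat f(X)=\sum_jw_jy_j$, where $\sum_jw_j\Phi(x_j)$ is the projection of $\Phi(X)$ onto the span of the sample. The squared distance to this span is
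$$d^2=\sum_\chi s_\chi\Big|\chi(X)-\sum_jw_j\chi(x_j)\Big|^2.\tag{15}$$

We first show that $d^2\le40t$ with probability at least $0.8$. Consider all $n+1$ instances, with Gram matrix $G$. Let $\Pi$ be the orthogonal projection onto the span of the evaluation vectors of the characters of size at most $k$. It is real and has rank at most $n/20$, so at most $n/10$ indices have $\Pi_{ii}>1/2$.

For any other index, the $i$th column of $I-\Pi$ has $i$th entry at least $1/2$. Using this column as a coefficient vector bounds the squared distance of instance $i$ from the span of the others by $4((I-\Pi)G(I-\Pi))_{ii}$. The matrix $(I-\Pi)G(I-\Pi)$ has trace at most $(n+1)t$. Exchangeability and Markov's inequality give the claim.

Let $e(x)\in\mathbb C^m$ list the characters of size $k-L$, so that $\|e(x)\|^2=m$. If $d^2\le40t$, then (15) gives $\|e(X)-\sum_jw_je(x_j)\|^2\le m/4$. Therefore
$$\Big|\sum_jw_j\langle e(x_j),e(X)\rangle\Big|\ge m/2.$$
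If the density of $X$ is at most $c_3$, orthogonality of the characters gives $\mathbf E\sum_j|\langle e(x_j),e(X)\rangle|^2\le c_3nm$. By the Markov and Cauchy–Schwarz inequalities, with probability at least $0.7$ we have both $d^2\le40t$ and
$$\|w\|^2\ge\frac{m}{40c_3n}\ge\frac{c_2}{40c_3}=:c_4.$$
Since $t\to0$, the constant character in (15) also gives $\sum_jw_j\le2$ on this event, for large $n$.

Given the instances, $Z=\sum_jw_j(y_j-\eta_0)$ is centered. For $\eta_0\le1/2$ its variance is at least $\frac34\|w\|^2$ and its fourth moment is $O(\|w\|^4)$. By Hölder's inequality, $\mathbf EZ_-=\mathbf E|Z|/2$ is at least a constant times $\|w\|$. The Paley–Zygmund inequality now gives $\Pr[Z\le-c_0\|w\|]\ge c_0$ for an absolute constant $c_0>0$.

Choose $\eta_0<\min(1,c_0\sqrt{c_4})/2$. Then $\hat f(X)=\eta_0\sum_jw_j+Z$ is negative with probability at least $0.7c_0$. The excess error is thus at least $0.7c_0\eta_0$.

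*Part (b).* Write $k=k_n$ and $M_i=T_i\theta^i$. The Gram matrix of the features of level $k$ has diagonal entries $M_k$. Its other entries are nonnegative, with expected sum at most $cn^2\alpha^kM_k$. If $K'$ is large, the full Gram matrix is therefore at least $M_kI/2$ with probability $1-o(1)$. On this event $\|\hat w\|^2\le2n/M_k$ for every learner considered.

For a shape of size $i$, the integral operator with kernel $\mathbf 1[x_S=x'_S]$ has norm at most $c\alpha^i$. Hence $\sigma_1\le c\sum_{i\le k}\alpha^iM_i$. By (3), on the same event,
$$\mathbf E_X\hat f(X)^2\le\sigma_1\|\hat w\|^2=O\big(n\,k^{5/2}\max(\alpha,\theta_c/\theta)^k\big).$$
This tends to zero for $k\ge K'\log n$, provided that $K'$ is large enough. ∎
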